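# The Price of Freezing the Last Layer in Neural-Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interconnected neural-linear bandits train their hidden layers while the last linear layer, the head, is frozen. We determine the cost of this restriction when training is a black box that solves its least-squares problem exactly over an unknown finite class of representations. Consider two arms, i.i.d. contexts, $H$ steps, latent dimension $p\ge3$ and classes of log-size at most $\Gamma$, where $\Gamma$ lies between a polylogarithmic threshold and $H$. With $N$ retrainings and $m\le N$ network evaluations per context, the minimax regret is, up to logarithmic factors,

$$\sqrt{H\Gamma}+H^{3/4}\,\Gamma^{1/4}N^{-\frac1{2(p-1)}}+\frac{H}{\sqrt m}\,N^{-\frac1{p-1}}.$$

The lower bound allows arbitrary exploration rules, regression targets and heads. For fixed $p$ and polylogarithmic $\Gamma$, regret $\widetilde O(\sqrt H)$ therefore needs $\widetilde\Theta(H^{(p-1)/2})$ frozen-head retrainings, whereas $O(\log H)$ end-to-end retrainings suffice. Once $p>\log_2N$, no method in this model beats $H^{3/4}$ by more than logarithmic factors.

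**Keywords:** Contextual bandits · Representation learning · Oracle complexity · Regret lower bound

## 1 Introduction

Neural-linear bandits [13] predict the reward of a context $x$ by $f(x)^\top\theta$, where $f$ is a learned representation and $\theta\in\mathbb R^p$ is a linear head. The head is cheap to update, so it is learned online. The representation is retrained from time to time.

Chen, Xie, Liu and Zhao [5] proposed an *interconnected* way to organise this training. Their algorithm InlUCB runs $N$ iterations of $T$ steps, for a horizon $H=NT$. It fits $\theta$ online with $f$ frozen, and then fits $f$ offline with $\theta$ frozen. They present this alternation as an improvement on end-to-end training. Their general regret bound, for a master version of the algorithm, contains the errors of the learned representations, which it leaves unbounded. They name the possible failure to reach a global minimum as an obstacle. For linear representations, and assuming that $(f,\theta)$ minimises the loss *jointly*, they obtain regret $\widetilde O((N+T+\sqrt{NT})\sqrt{Tp})$. The best choice of $N$ and $T$ makes this $\widetilde O(H^{3/4}\sqrt p)$.

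Suppose that every offline step does reach a global minimum for its frozen head. How small can the regret then be, if we may redesign everything else? Only $p$ parameters are frozen, and for a fixed representation they can be fitted by linear regression. One might therefore expect the restriction to be harmless. We show that it is expensive.

**Contributions.** We study i.i.d. contexts and finite classes of representations that are accessible only through frozen-head training. **(1)** We prove a two-armed lower bound for every learner in this model, including those that relabel the data, reweight it, or freeze a different head for each sample (Theorem 1). **(2)** We give an algorithm, InlBoost, which follows the retraining timetable of InlUCB and matches the lower bound up to logarithmic factors for two arms and $p\ge3$ (Theorem 2). **(3)** We derive the consequences for classes of polylogarithmic log-size (Corollary 1). InlUCB with exact training can suffer regret $\widetilde\Omega(TN^{1-1/(p-1)})$. The exponent $3/4$ is attainable without linearity or joint minimisation, and it is optimal when $p>\log_2N$.

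## 2 Related Work

**Neural-Linear Bandits.** Riquelme et al. [13] evaluated last-layer exploration empirically. Neural-LinUCB [16] also trains the hidden layers against frozen heads, using one head per sample. Its analysis concerns gradient descent on very wide networks. Tirinzoni et al. [15] study the statistical cost of choosing among known representations. Our lower bound has a different source: the class is statistically easy, but the training step does not disclose its useful member.

**Learning with Oracles.** Inverse gap weighting [1,7] reduces contextual bandits to regression. For i.i.d. contexts, Simchi-Levi and Xu [14] obtain square-root regret from $O(\log H)$ calls to an offline least-squares oracle. For neural-linear models, their oracle is end-to-end training. Hazan and Koren [9] and Attias et al. [2,3] prove lower bounds for online learning with optimisation oracles. Those bounds use adversarial sequences and oracles that optimise the whole predictor. We know of no earlier regret characterisation for an oracle that optimises everything except the head.

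**Techniques.** Our algorithm combines the reduction of [14] with Frank–Wolfe or greedy approximation [4,8]. Gaining accuracy by first localising to a cell of a cover resembles Makovoz's argument [11]. Our lower bound uses Maurey's sampling method [12], the hardness of approximating an average of many functions by a few of them (see [10]), and a hidden-sign construction in the spirit of the $H^{3/4}$ bound of Abe and Long [1]. The main new ingredient is a class in which the true representation is unlikely to win any given frozen-head regression (Lemma 2).

## 3 Problem Formulation and Background

**Problem Setting.** There are $K$ arms and $H$ steps. At step $t$ the learner observes contexts $x_{t,1},\dots,x_{t,K}$, pulls an arm $a_t$, and receives $r_{t,a_t}\in[0,1]$. The tuples of contexts and potential rewards are i.i.d. across steps. Given the contexts, $r_{t,a}$ has mean $g(x_{t,a})$, where

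$$g(x)=f_\star(x)^\top\theta_\star\in[0,1],\qquad f_\star\in\mathcal F,\qquad\|\theta_\star\|=1 .$$

Here $\mathcal F$ is a finite class of maps into the unit ball of $\mathbb R^p$, called *networks*, and $\ln|\mathcal F|\le\Gamma$. The model of [5] allows $\|\theta_\star\|\le1$, which reduces to ours if $\mathcal F$ contains $\|\theta_\star\|f_\star$. The regret is

$$R_H=\mathbb E\sum_{t=1}^H\Big(\max_a g(x_{t,a})-g(x_{t,a_t})\Big).$$

**Frozen-Head Training.** A *retraining* is a call to the following oracle. The learner submits a finite list of contexts $x_i$, heads $\theta_i\in\mathbb R^p$ and targets $y_i\in\mathbb R$. The oracle returns an exact minimiser over $\mathcal F$ of

$$\mathcal L(f)=\sum_i\big(f(x_i)^\top\theta_i-y_i\big)^2. \tag{1}$$

The tie-breaking rule is part of the instance. Sample weights can be absorbed by scaling $(\theta_i,y_i)$. The learner may evaluate returned networks and has no other access to $\mathcal F$.

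An *$(N,m,B)$-learner* is a randomised algorithm that knows $H,K,p,\Gamma$ and obeys three limits.

- It makes at most $N$ calls, all between steps.
- During a step it evaluates at most $m\le N$ networks at each current context. It may choose them adaptively, and $m=N$ is no restriction.
- It *handles* at most $B$ distinct contexts in total, by observing them, submitting them, or evaluating a network on them.

All other computation is free. A learner that uses only observed contexts has $B=KH$. InlUCB with exact training is an $(N,1,KH)$-learner if we count its initialisation as a call with an empty list and omit its last, unused retraining. The training loss of Neural-LinUCB [16] is also of the form (1).

Throughout, we write

$$\rho=N^{-1/(p-1)},\qquad \Psi=\sqrt{H\Gamma}+H^{3/4}\Gamma^{1/4}\rho^{1/2}+H\rho/\sqrt m. \tag{2}$$

The letters $c$ and $C$ in bounds denote positive absolute constants. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\ln(2NH)$.

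## 4 The Interconnected Neural-Linear Boosting Framework

InlBoost searches a cover of the possible heads while boosting a single predictor. Each centre of the cover either improves the predictor or is discarded. The cost of searching and the cost of boosting are therefore added rather than multiplied.

Let $\Lambda=\lceil50\ln(2NH)\rceil$. The $i$th call becomes available after step $\lceil iH/N\rceil$, which is the timetable of InlUCB when $H=NT$. Epoch $e=1,2,\dots$ lasts $2n_e$ steps, where

$$n_e=2^{e-1}\lceil2\Lambda^2H/N\rceil,\qquad M_e=\lfloor n_eN/(2\Lambda^2H)\rfloor\ge1 .$$

The first half of the epoch supplies $n_e$ samples. The second half supplies at least $\lfloor n_eN/H\rfloor\ge2\Lambda^2M_e$ calls.

**Offline Representation Learning.** Given $n$ samples $(x_i,r_i)$ and an integer $M$, put

$$\lambda=12M^{-1/(p-1)},\qquad\Gamma'=\Gamma+\Lambda,\qquad J=\min\big\{m,\,M,\,\lceil\lambda\sqrt{n/\Gamma'}\rceil\big\},$$

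$$\mathcal E(n,M)=340\left(\frac{\Gamma'}n+\lambda\sqrt{\frac{\Gamma'}n}+\frac{\lambda^2}{\min\{m,M\}}\right).$$

Fix at most $M$ *centres* in $\mathbb R^p$ such that every unit vector is within distance $\lambda$ of one of them. Appendix B shows that they exist. Let $\widehat{\mathcal L}(h)=\frac1n\sum_i(h(x_i)-r_i)^2$.

A *trial* at a centre $z$, with current predictor $h$ and step size $\gamma$, draws a fresh $\zeta\sim\mathcal N(0,I_p)$ and freezes the head $\theta=z+\lambda\zeta$. It calls the oracle with targets $(r_i-(1-\gamma)h(x_i))/\gamma$, receives $f$, and proposes $h'=(1-\gamma)h+\gamma f^\top\theta$.

**Online Exploration.** Epoch $e$ uses a predictor $\hat g_e$, starting from $\hat g_1=0$. Set $\varepsilon_{e+1}=\sqrt{K\mathcal E(n_e,M_e)}$ and $\varepsilon_1=\max\{1,\varepsilon_2\}$. Let $\hat a$ maximise $\hat g_e(x_a)$. Each arm $a\ne\hat a$ is pulled with probability

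$$\pi_e(a)=\frac1{K\big(1+(\hat g_e(x_{\hat a})-\hat g_e(x_a))/\varepsilon_e\big)}, \tag{3}$$

and $\hat a$ receives the remaining probability.

**Algorithm 1. InlBoost**

For $e=1,2,\dots$, until step $H$:

1. Pull arms by (3) for $2n_e$ steps, and keep the first $n_e$ samples.
2. During the last $n_e$ of these steps, do the following with $(n,M)=(n_e,M_e)$.
   - Set $\mathrm{lo}=0$, $\mathrm{hi}=1$ and $h=0$.
   - Repeat $\lceil\log_2n\rceil$ times: run Fit$(v)$ with $v=(\mathrm{lo}+\mathrm{hi})/2$. If it succeeds, store its output in $h$ and set $\mathrm{hi}=v$. Otherwise set $\mathrm{lo}=v$.
   - Let $\hat g_{e+1}$ be $h$ clipped to $[0,1]$.

*Procedure* Fit$(v)$. Set $h_0=0$ and mark all centres live. For $k=1,\dots,J$:

1. If no centre is live, fail. Otherwise take the first live centre.
2. Make up to $\Lambda$ trials there, with predictor $h_{k-1}$ and $\gamma=2/(k+1)$. Accept as $h_k$ the first proposal with $\widehat{\mathcal L}(h')\le v+160\lambda^2/(k+1)$.
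3. If none is accepted, discard the centre and return to line 1 with the same $k$.

Return $h_J$.

## 5 Regret Analysis

Our main result is the following lower bound, proved in Appendix A.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K=2$, $p\ge2$, $1\le m\le N$, $B\ge2H$ and $C_0\ln^3(NB)\le\Gamma\le H$. For every $(N,m,B)$-learner there is an instance with $\ln|\mathcal F|\le\Gamma$ and Bernoulli rewards on which*

$$R_H\ge\frac{c_0\,\Psi}{\sqrt{\ln(2N)}}.$$

The construction gives $f_\star$ a large random component orthogonal to $\theta_\star$. This component vanishes under the correct head and acts as noise under any other. In $N$ attempts, a learner can expect to locate $\theta_\star$ only to within an angle of about $\rho$. At that accuracy, crude *decoy* networks fit at least as well as $f_\star$, so the oracle returns decoys. The reward is an average of many decoy predictions with unknown signs. Learning those signs costs the second term of $\Psi$, and evaluating only $m$ decoys costs the third.

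The matching upper bound is proved in Appendix B.

**Theorem 2.** *Let $K\ge2$, $p\ge3$, $1\le m\le N$ and $\Gamma\ge1$. InlBoost is an $(N,m,KH)$-learner. On every instance with $\ln|\mathcal F|\le\Gamma$, it has*

$$R_H\le C\sqrt K\,\Psi\,\ln^3(2NH).$$

*Remark 1.* The lower bound allows any timing of the calls and a separate head for each sample. InlBoost uses evenly spaced calls and one head per call. For two arms, the extra freedom is therefore worth at most logarithmic factors.

Substituting into (2) gives the following.

**Corollary 1.** *Let $K=2$, $p\ge3$ and $B=2H$. Let $\Gamma$ be polylogarithmic in $NH$ and within the range of Theorem 1.*

1. *For $m=1$, the minimax regret is $\widetilde\Theta(\sqrt H+HN^{-1/(p-1)})$. In particular, InlUCB with exact training has worst-case regret $\widetilde\Omega(TN^{1-1/(p-1)})$, whatever its exploration rule.*
2. *For fixed $p$, regret $\widetilde O(\sqrt H)$ requires $\widetilde\Omega(H^{(p-1)/2})$ retrainings even if $m=N$. It is attained with $\lceil H^{(p-1)/2}\rceil$ retrainings even if $m=1$.*
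3. *For $m=N=H$, that is, one retraining per step, the minimax regret is $\widetilde\Theta(H^{3/4-1/(2(p-1))})$.*
4. *If $p>\log_2N$, the minimax regret is $\widetilde\Theta(H^{3/4}+H/\sqrt m)$.*

*Remark 2.* With an oracle that minimises jointly over $(f,\theta)$, the algorithm of [14] and a standard cover of the heads give regret $\widetilde O(\sqrt{KH(\Gamma+p)})$ from $O(\log H)$ calls. Thus freezing the head raises the number of retrainings needed for square-root regret from at most logarithmic to $\widetilde\Theta(H^{(p-1)/2})$. Global minimisation of the offline loss does not remove this cost.

*Remark 3.* The expression in [5, Corollary 1] is at least $N\sqrt T+T\sqrt N\ge2H^{3/4}$. For constant $K$, polylogarithmic $\Gamma$ and $m=N$, Theorem 2 gives $\widetilde O(H^{3/4}+T\sqrt N)$. This is no larger up to logarithmic factors, and it needs neither linearity nor joint minimisation. Corollary 1(4) shows that the exponent $3/4$ cannot be lowered for general classes. It also shows that reaching it then requires about $\sqrt H$ network evaluations per context, whereas InlUCB uses one.

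*Remark 4.* Theorem 1 concerns black-box training. Its hard class is built for the given parameters and is not a standard architecture. It does not exclude better rates for methods that exploit a particular class, such as linear maps [6] or very wide networks [16].

## 6 Conclusion

We determined, up to logarithmic factors, the two-armed minimax regret of neural-linear bandits with i.i.d. contexts and $p\ge3$ whose finite representation class is accessed through frozen-head least squares. In this model the restriction is costly even when every training problem is solved exactly. The optimal dependence on the number of arms remains open, as does the question of whether standard architectures show a similar gap.

## Appendix A Proof of Theorem 1

We draw an instance at random and bound the average regret. Some fixed instance then has at least that regret.

### A.1 The Rewards

Let $\mathcal X$ be a set of contexts whose size is the power of two in $[4B,8B)$, and fix $x_0\in\mathcal X$. Arm 2 always has context $x_0$. The context of arm 1 is uniform on $\mathcal X\setminus\{x_0\}$.

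Fix integers $D,L\ge1$ and a number $0<\Delta\le1/4$. Give each $x\ne x_0$ an independent uniform *label*

$$(k(x),W_1(x),\dots,W_L(x))\in[D]\times\{\pm1\}^L,$$

and set $k(x_0)=1$ and $W_j(x_0)=0$. Draw $\sigma\in\{\pm1\}^{D\times L}$ uniformly. Rewards are conditionally independent Bernoulli variables with mean

$$g(x)=\frac14+\frac\Delta L\sum_{j=1}^L\sigma_{k(x),j}W_j(x). \tag{4}$$

Call a list of networks *blind* if each entry is a rule, fixed before the labels and $\sigma$ are drawn, that computes its value at $x$ from $x$, $k(x)$ and a single $W_j(x)$. The index $j$ may depend only on the entry and $k(x)$.

**Lemma 1.** *Suppose that the oracle returns the first minimiser in a blind list, and that $L\ge\min\{12m,\,12\Delta\sqrt{H/D}\}$. Then every $(N,m,B)$-learner has average regret at least $H\Delta/(14\sqrt L)$.*

*Proof.* Fix a step. Let $\mathcal H$ consist of the learner's random seed, its earlier observations, and the labels of all contexts handled before this step. Oracle answers depend only on labels of submitted contexts. Hence, given $\mathcal H$, the labels of unhandled contexts are independent, uniform, and independent of $\sigma$.

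Given $\mathcal H$, the context $x$ of arm 1 is unhandled with probability at least $1/2$. Write $\mathbb E'$ for expectation given $\mathcal H$ and this event. Let $Z=\sum_j\sigma_{k(x),j}W_j(x)$. Let $\nu=1$ if arm 1 is pulled and $\nu=-1$ otherwise. The regret of the step is $\frac\Delta{2L}(|Z|-\nu Z)\ge0$. Since $\mathbb E'Z^2=L$ and $\mathbb E'Z^4\le3L^2$, Hölder's inequality gives $\mathbb E'|Z|\ge\sqrt{L/3}$.

It suffices to find an $\mathcal H$-measurable $V\ge\mathbb E'[\nu Z]$ with $\mathbb EV\le\sqrt{L/12}$. The expected regret of the step is then at least

$$\frac\Delta{4L}\,\mathbb E\big(\sqrt{L/3}-V\big)_+\ge\frac{\Delta}{4\sqrt{12L}}\ge\frac\Delta{14\sqrt L}.$$

Suppose first that $L\ge12m$. Reveal $\sigma$, $k(x)$ and the labels of all other contexts. The learner's evaluations disclose at most $m$ adaptively chosen signs $W_j(x)$. The conditional mean of $Z$ is then the sum of the disclosed terms. This is a martingale with at most $m$ increments of size one, so its second moment is at most $m$. Take $V=\sqrt m$.

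Suppose next that $L\ge12\Delta\sqrt{H/D}$, and let $\bar\sigma=\mathbb E[\sigma\mid\mathcal H]$. After all labels are revealed, the conditional mean of $Z$ is $\sum_j\bar\sigma_{k(x),j}W_j(x)$. By Cauchy–Schwarz we may take $V=(D^{-1}\sum_{k,j}\bar\sigma_{kj}^2)^{1/2}$.

The history $\mathcal H$ is a function of the seed, the labels, the contexts and the rewards of both arms. Among these, only the rewards of arm 1 depend on $\sigma$. The Bernoulli relative entropy satisfies $\mathrm{kl}(u,1/4)\le\frac{16}3(u-1/4)^2$, so the mutual information obeys $I(\sigma;\mathcal H)\le16H\Delta^2/(3L)$. Pinsker's inequality and the independence of the entries of $\sigma$ give

$$\mathbb EV^2\le\frac2D\sum_{k,j}I(\sigma_{kj};\mathcal H)\le\frac2D\,I(\sigma;\mathcal H)\le\frac{32H\Delta^2}{3LD}\le\frac L{12}.\qquad\square$$

### A.2 The Networks

Set

$$\ell=\lceil\log_2(20N)\rceil,\qquad q=\min\{p,\ell\},\qquad\alpha=(20N)^{-1/(q-1)},\qquad\kappa=\frac1{8\sqrt\ell},$$

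$$\Delta=\frac{\kappa\alpha}{60},\qquad s=7000\,\ell,\qquad\eta=\frac{\Delta}{Nq|\mathcal X|}.$$

If $q<p$, then $N^{-1/(q-1)}\ge1/2$. Hence $\alpha\ge\rho/40$ in all cases, and $\Delta\ge c\rho/\sqrt\ell$. For large $C_0$ we also have $|\mathcal X|\ge8\Gamma\ge s$. All networks use only the first $q$ coordinates of $\mathbb R^p$, so we work in $\mathbb R^q$.

Draw $\theta_\star$ uniformly from the unit sphere and put $P=I-\theta_\star\theta_\star^\top$. Draw independent vectors $U(x)$, uniform on $[-\kappa,\kappa]^q$. Define

$$f_\star(x)=g(x)\theta_\star+PU(x).$$

Then $f_\star^\top\theta_\star=g$ and $\|f_\star(x)\|\le\frac14+\Delta+\frac18<\frac12$.

For a fixed unit vector $u$, the variable $\|Pu\|^2$ has density proportional to $t^{(q-3)/2}(1-t)^{-1/2}$ on $(0,1)$. Substituting $t=\alpha^2t'$ gives

$$\Pr(\|Pu\|<\alpha)\le\alpha^{q-1}=\frac1{20N}. \tag{5}$$

Identify $\mathcal X$ with a Boolean cube, and let $\chi$ range over its Walsh characters. A *decoy* takes prescribed values on at most $2s$ contexts, and elsewhere equals

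$$v_0\Big(\frac14+\Delta\,\epsilon_{k(x)}W_{j_{k(x)}}(x)\Big)+\frac1s\sum_{i=1}^sv_i\chi_i(x). \tag{6}$$

Here $(\epsilon_k,j_k)\in\{\pm1\}\times[L]$ for each $k\in[D]$. The vectors $v_0,\dots,v_s$ and the prescribed values lie in $\eta\mathbb Z^q$. We require $\|v_0\|\le3/2$, $\|v_i\|\le1/2$ for $i\ge1$, and norm at most one for the prescribed values. Every decoy thus maps into the unit ball.

List all decoys in a fixed order of their parameters. This list is blind. Form $\mathcal F$ by appending $f_\star$, and let the oracle return the first minimiser. There are at most $(1+3/\eta)^q$ choices for each vector, so

$$\ln|\mathcal F|\le D\ln(2L)+Cs\big(q\ln(1/\eta)+\ln|\mathcal X|\big)\le D\ln(2L)+C\ln^3(NB). \tag{7}$$

### A.3 The Oracle Rarely Returns the True Network

**Lemma 2.** *Fix the labels, $\sigma$ and a query of the form (1). With probability at least $1-1/(2N)$ over $(\theta_\star,U)$, some decoy $f$ satisfies $\mathcal L(f)\le\mathcal L(f_\star)$.*

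*Proof.* Group the loss by context as $\mathcal L(f)=\sum_x\mathcal L_x(f(x))$. With $A_x=\sum_{i:x_i=x}\theta_i\theta_i^\top$ and $\|z\|_A^2=z^\top Az$, we have

$$\mathcal L_x(v+z)=\mathcal L_x(v)+\nabla\mathcal L_x(v)^\top z+\|z\|_{A_x}^2 .$$

Let $\tau_x=\operatorname{tr}A_x$ and $\omega_x=\operatorname{tr}(PA_xP)$. If every $\tau_x$ is zero, all networks tie, so assume otherwise.

Let $\tau^\circ$ be the $s$th largest of the $\tau_x$. Put $\bar\tau_x=\min\{\tau_x,\tau^\circ\}$ and $\bar\tau=\sum_x\bar\tau_x$, so that $\bar\tau\ge s\tau^\circ$. Define $\omega^\circ,\bar\omega_x,\bar\omega$ likewise. Let $S$ be the union of $s$ contexts with the largest $\tau_x$ and $s$ contexts with the largest $\omega_x$. Outside $S$ we have $\tau_x=\bar\tau_x$ and $\omega_x=\bar\omega_x$.

Define a reference map $h$ and vectors $b_x$ as follows.

- For $x\in S$, let $h(x)$ minimise $\mathcal L_x$ over the ball of radius $1/2$, and put $b_x=0$.
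- For $x\notin S$, let $h(x)=g(x)\theta_\star$ and $b_x=P\nabla\mathcal L_x(h(x))$.

Let $b=(\sum_x\|b_x\|^2)^{1/2}$. None of these objects depends on $U$. Finally, put

$$z_x=f_\star(x)-h(x),\qquad G=\sum_x\|z_x\|_{A_x}^2 .$$

**Step 1: the loss of $f_\star$.** On $S$, optimality of $h(x)$ gives $\nabla\mathcal L_x(h(x))^\top z_x\ge0$. Outside $S$, we have $z_x=PU(x)$. Hence $\mathcal L(f_\star)\ge\mathcal L(h)+\sum_xb_x^\top U(x)+G$. By Hoeffding's inequality, except with probability $e^{-1/(32\kappa^2)}=e^{-2\ell}\le1/(20N)$,

$$\mathcal L(f_\star)\ge\mathcal L(h)-b/4+G. \tag{8}$$

**Step 2: a good decoy.** We show that some decoy satisfies

$$\mathcal L(f)\le\mathcal L(h)-\frac b4+\frac{\bar\omega}{8s}+\Delta^2\bar\tau+\eta^2\sum_x\tau_x. \tag{9}$$

Let $\mu(x)=-b_x/(4b)$, with $\mu=0$ if $b=0$. Then $\sum_x\|\mu(x)\|^2\le1/16$. The coefficients of the Walsh expansion $\mu=\sum_\chi\hat\mu_\chi\chi$ are orthogonal to $\theta_\star$. By Parseval and Cauchy–Schwarz, $\sum_\chi\|\hat\mu_\chi\|\le1/4$. Sampling $\chi$ with probability proportional to $\|\hat\mu_\chi\|$ therefore gives a random pair $(v,\chi)$ with

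$$\mathbb E[v\chi(x)]=\mu(x)\ \text{ for all }x,\qquad v\perp\theta_\star,\qquad\|v\|\le1/4 .$$

If $\mu=0$, take $v=0$.

In (6), use $s$ independent copies $(v_i,\chi_i)$ of this pair and take $v_0=\theta_\star$. Choose each $j_k$ independently and uniformly, and set $\epsilon_k=\sigma_{k,j_k}$. Prescribe the values $h(x)$ on $S$. Then round every coordinate of these vectors to an adjacent multiple of $\eta$, independently and without bias. Each vector moves by at most $\eta\sqrt q\le1/4$, so the result is a decoy.

For $x\notin S$, its value has mean $h(x)+\mu(x)$. We use the fact that $\|v\|_{A_x}^2\le\omega_x\|v\|^2$ whenever $v\perp\theta_\star$. The expected loss exceeds $\mathcal L(h)$ by the sum of five contributions.

- The linear terms contribute $\sum_xb_x^\top\mu(x)=-b/4$.
- The shift $\mu$ contributes $\sum_x\|\mu(x)\|^2_{A_x}\le\omega^\circ/16\le\bar\omega/(16s)$.
- Sampling the pairs $(v_i,\chi_i)$ contributes at most $\sum_{x\notin S}\omega_x/(16s)\le\bar\omega/(16s)$.
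- Sampling the indices $j_k$ contributes at most $\Delta^2\sum_{x\notin S}\tau_x\le\Delta^2\bar\tau$.
- Rounding contributes at most $\eta^2\sum_x\tau_x$. Indeed, given the other choices, its error at any context has mean zero and covariance at most $\eta^2I$.

The three random errors are uncorrelated, so there are no cross terms. This proves (9).

**Step 3: the gain $G$ covers the errors.** By (8) and (9), it remains to show that $G$ is at least three times each of the last three terms of (9).

Fix $\theta_\star$. The variable $Y=\|PU(x)\|_{A_x}^2$ has mean $\kappa^2\omega_x/3$. Every linear form in $U(x)$ has fourth moment at most three times its squared variance. Diagonalising $PA_xP$ and applying Minkowski's inequality gives $\mathbb EY^2\le3(\mathbb EY)^2$. By Paley–Zygmund, $Y\ge\kappa^2\omega_x/6$ with probability at least $1/12$.

Now $z_x=PU(x)+w$ for a vector $w$ that does not depend on $U$. At least one of $\pm PU(x)+w$ has squared $A_x$-seminorm at least $Y$. By symmetry of $U(x)$, the independent events $\{\|z_x\|^2_{A_x}\ge\kappa^2\omega_x/6\}$ each have probability at least $1/24$.

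Let $0\le\beta_x\le\omega_x$ be weights that do not depend on $U$ and satisfy $\sum_x\beta_x\ge(s/2)\max_x\beta_x$. The multiplicative Chernoff bound gives

$$G\ge\frac{\kappa^2}{288}\sum_x\beta_x\quad\text{except with probability }e^{-s/384}\le\frac1{20N}. \tag{10}$$

*(a) The term $\bar\omega/(8s)$.* Take $\beta_x=\bar\omega_x$ in (10). Then $G\ge\bar\omega/(18432\,\ell)\ge3\bar\omega/(8s)$.

*(b) The term $\Delta^2\bar\tau$.* Call $x$ *aligned* if $\omega_x<\alpha^2\tau_x/2$. In a fixed orthonormal eigenbasis of $A_x$, the eigenvectors $u$ with $\|Pu\|<\alpha$ must then carry more than half of the trace. By (5) and Markov's inequality, each $x$ is aligned with probability at most $2/(20N)$.

The weights $\bar\tau_x$ do not depend on $\theta_\star$. By Markov's inequality again, aligned contexts carry more than half of $\bar\tau$ with probability at most $4/(20N)$. Outside this event, take $\beta_x=\alpha^2\bar\tau_x/2$ on unaligned contexts and $\beta_x=0$ on the others. Then $\sum_x\beta_x\ge\alpha^2\bar\tau/4\ge(s/2)\max_x\beta_x$, and (10) gives

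$$G\ge\kappa^2\alpha^2\bar\tau/1152\ge3\Delta^2\bar\tau .$$

*(c) The rounding term.* Let $x$ maximise $\tau_x$, and let $u$ be a top unit eigenvector of $A_x$. By (5), $\|Pu\|\ge\alpha$ except with probability $1/(20N)$. Some coordinate of $Pu$ then has magnitude at least $\alpha/\sqrt q$, so $u^\top z_x$ has conditional density at most $\sqrt q/(2\kappa\alpha)$. Except with further probability $1/(20N)$, we get $|u^\top z_x|\ge\kappa\alpha/(20N\sqrt q)$. Therefore

$$G\ge\frac{\tau_x}q\,(u^\top z_x)^2\ge\frac{9\Delta^2\tau_x}{N^2q^2}\ge3\eta^2\sum_{x'}\tau_{x'} .$$

The failure probabilities in Step 1, (a), (b) and (c) total at most $(1+1+5+2)/(20N)<1/(2N)$. $\square$

### A.4 Completing the Proof

Take

$$D=\Big\lfloor\frac\Gamma{2\ln(24N)}\Big\rfloor,\qquad L=\min\big\{12m,\ \lceil12\Delta\sqrt{H/D}\rceil\big\}.$$

For large $C_0$, we have $D\ge\max\{1,c\Gamma/\ell\}$. Since $L\le12N$, (7) gives $\ln|\mathcal F|\le\Gamma$.

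Run the learner twice with the same seed, contexts and potential rewards. In the *real run* the oracle minimises over $\mathcal F$. In the *decoy run* it minimises over the decoys only.

The decoy run, the labels and $\sigma$ are jointly independent of $(\theta_\star,U)$. Condition on all three, which fixes the at most $N$ queries of the decoy run. By Lemma 2 and a union bound, with probability at least $1/2$ none of these queries has $f_\star$ strictly better than every decoy. Since $f_\star$ is listed last, the two runs then coincide. The regret of every step is non-negative, so Lemma 1 bounds the average regret of the real run from below by

$$\frac{H\Delta}{28\sqrt L}.$$

This is at least $cH\Delta/\sqrt m$. If $\Delta\sqrt{H/D}\ge1$, it is also at least $cH^{3/4}D^{1/4}\Delta^{1/2}$. Otherwise $H^{3/4}D^{1/4}\Delta^{1/2}\le\sqrt{HD}$.

A second family of instances supplies $\sqrt{HD}$. In (4), keep $D$ but take $L=1$ and amplitude $\frac1{12}\sqrt{D/H}\le\frac1{12}$. Let $\theta_\star$ be the first basis vector. Let $\mathcal F$ list the $2^D$ maps $g(\cdot)\theta_\star$ obtained from all choices of $\sigma$. This list is blind and realises the reward, and its log-size is at most $\Gamma$. Lemma 1 gives regret at least $\sqrt{HD}/168$.

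The worst-case regret is therefore at least

$$c\max\big\{\sqrt{HD},\ H^{3/4}D^{1/4}\Delta^{1/2},\ H\Delta/\sqrt m\big\},$$

with $\Delta$ as in Appendix A.2. Substituting $D\ge c\Gamma/\ell$ and $\Delta\ge c\rho/\sqrt\ell$ gives $c\Psi/\sqrt\ell$. $\square$

## Appendix B Proof of Theorem 2

### B.1 The Offline Process

The centres exist for the following reason. If $\lambda\ge1$, use the origin. Otherwise take a maximal $\lambda$-separated subset of the unit sphere. The balls of radius $\lambda/2$ around its points are disjoint and lie in the shell with radii $1\pm\lambda/2$. Comparing volumes bounds their number by $2p(1+2/\lambda)^{p-1}\le(12/\lambda)^{p-1}=M$.

**Lemma 3.** *Let the $n\le H$ samples be i.i.d., with $r_i\in[0,1]$ and $\mathbb E[r_i\mid x_i]=g(x_i)$, and let $2\Lambda^2M\le N$. The offline process makes at most $2\Lambda^2M$ calls, and its output $\hat g$ uses at most $m$ networks. With probability at least $1-H^{-2}$, the mean of $(\hat g-g)^2$ under the sampling distribution is at most $\mathcal E(n,M)$.*

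*Proof.* In Fit, each block of at most $\Lambda$ trials ends by accepting a proposal or discarding a centre. A run therefore makes at most $\Lambda(J+M)\le2\Lambda M$ calls. There are at most $\Lambda$ runs, and the output uses at most $J\le m$ networks.

*Training error.* Fix the samples and a centre $z$ within $\lambda$ of $\theta_\star$. Consider a trial at $z$ at stage $k$ of a run with $v\ge\widehat{\mathcal L}(g)$, and put $\tilde h=(1-\gamma)h_{k-1}+\gamma g$. The oracle minimises the loss of the proposal over $\mathcal F$. Comparing with $f_\star$ gives

$$\widehat{\mathcal L}(h')\le\widehat{\mathcal L}(\tilde h)+2\gamma\,w^\top(\theta-\theta_\star)+\frac{\gamma^2}n\sum_i\big(f_\star(x_i)^\top(\theta-\theta_\star)\big)^2,$$

where $w=\frac1n\sum_i(\tilde h(x_i)-r_i)f_\star(x_i)$ does not depend on the fresh $\zeta$.

We have $w^\top(\theta-\theta_\star)\le\lambda(\|w\|+w^\top\zeta)$, which is non-positive with probability at least $0.15$. The average of squares has mean at most $2\lambda^2$, so it exceeds $40\lambda^2$ with probability at most $0.05$. With probability at least $0.1$, convexity and the previous acceptance therefore give

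$$\widehat{\mathcal L}(h')-v\le\frac{k-1}{k+1}\cdot\frac{160\lambda^2}k+\frac{160\lambda^2}{(k+1)^2}\le\frac{160\lambda^2}{k+1},$$

and the proposal is accepted. This includes $k=1$, where $\gamma=1$.

Thus $z$ is discarded at a given stage with probability at most $0.9^\Lambda\le(2NH)^{-5}$. There are at most $H$ runs, each with at most $N$ stages. Except with probability $H^{-2}/2$, every run with $v\ge\widehat{\mathcal L}(g)$ succeeds.

On that event, the bisection maintains $\mathrm{lo}\le\widehat{\mathcal L}(g)$ and $\widehat{\mathcal L}(h)\le\mathrm{hi}+160\lambda^2/J$. It ends with $\mathrm{hi}-\mathrm{lo}\le1/n$. Clipping does not increase the loss, so

$$\widehat{\mathcal L}(\hat g)-\widehat{\mathcal L}(g)\le\frac1n+\frac{160\lambda^2}J. \tag{11}$$

*Generalisation.* Draw all the at most $N$ Gaussian vectors in advance and condition on them. There are then at most $N^2$ possible heads. Hence $\hat g$ lies in a set $\mathcal G$ of $[0,1]$-valued functions that does not depend on the samples, with $|\mathcal G|\le1+(|\mathcal F|N^2)^J$.

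For $h\in\mathcal G$, let $Y=(h(x)-r)^2-(g(x)-r)^2$. Then $|Y|\le1$, $\mathbb EY=\mathbb E(h-g)^2$ and $\mathbb EY^2\le4\,\mathbb EY$. It follows that $\mathbb Ee^{-Y/8}\le e^{-\mathbb EY/16}$. Apply Markov's inequality and a union bound, noting that $\ln(2H^2|\mathcal G|)\le J\Gamma'$. Except with probability $H^{-2}/2$, all $h\in\mathcal G$ satisfy

$$\mathbb E(h-g)^2\le2\big(\widehat{\mathcal L}(h)-\widehat{\mathcal L}(g)\big)+16J\Gamma'/n .$$

With (11), the error of $\hat g$ is at most $320\lambda^2/J+18J\Gamma'/n$. By the choice of $J$, this is at most $\mathcal E(n,M)$. $\square$

### B.2 The Online Process

This part follows the argument of Simchi-Levi and Xu [14]. Given the past, the samples of an epoch are i.i.d., so Lemma 3 applies to every completed epoch. The probability that its guarantee ever fails is at most $1/H$, which contributes at most one to the regret. Consider an epoch for which all earlier guarantees hold.

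For a policy $\phi$ mapping context tuples to arms, define

$$\mathrm{Reg}(\phi)=\mathbb E\big[\max_ag(x_a)-g(x_\phi)\big],$$

and define $\mathrm{Reg}_e(\phi)$ in the same way with $\hat g_e$ in place of $g$. We claim that, for every $\phi$,

$$\mathrm{Reg}(\phi)\le2\,\mathrm{Reg}_e(\phi)+24\varepsilon_e,\qquad\mathrm{Reg}_e(\phi)\le2\,\mathrm{Reg}(\phi)+24\varepsilon_e. \tag{12}$$

This holds for $e=1$, since $\hat g_1=0$ and $\varepsilon_1\ge1$. Assume it for $e$, and write $\varepsilon=\varepsilon_{e+1}$, so that $\varepsilon\le\varepsilon_e$. By (3), $\mathbb E[1/\pi_e(\phi)]\le K(1+\mathrm{Reg}_e(\phi)/\varepsilon_e)$. Cauchy–Schwarz and Lemma 3 give

$$\mathbb E\big|(\hat g_{e+1}-g)(x_\phi)\big|\le\varepsilon\sqrt{1+\mathrm{Reg}_e(\phi)/\varepsilon_e}\le\varepsilon\sqrt{25+2\,\mathrm{Reg}(\phi)/\varepsilon}\le6\varepsilon+\tfrac12\mathrm{Reg}(\phi).$$

Applying this to $\phi$ and to the optimal policy yields

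$$\mathrm{Reg}(\phi)\le\mathrm{Reg}_{e+1}(\phi)+12\varepsilon+\tfrac12\mathrm{Reg}(\phi).$$

Applying it to $\phi$ and to the greedy policy $\hat\phi$ of $\hat g_{e+1}$ yields

$$\mathrm{Reg}_{e+1}(\phi)\le\tfrac32\mathrm{Reg}(\phi)-\tfrac12\mathrm{Reg}(\hat\phi)+12\varepsilon .$$

These two inequalities imply (12) for $e+1$.

The rule (3) is a mixture of deterministic policies, and its average value of $\mathrm{Reg}_e$ is at most $\varepsilon_e$. By (12), its regret per step is at most $26\varepsilon_e$. Summing over the completed epochs $e$, of which there are at most $\Lambda$, gives

$$R_H\le1+2n_1+104\sqrt K\sum_en_e\sqrt{\mathcal E(n_e,M_e)} .$$

Put $\xi=n_e/H\le1$. Then $M_e\ge\xi N/(4\Lambda^2)$. Since $p\ge3$ and $m\le N$, the parameters of epoch $e$ satisfy

$$\lambda\le\frac{24\Lambda\rho}{\sqrt\xi},\qquad\min\{m,M_e\}\ge\frac{\xi m}{4\Lambda^2},\qquad\Gamma'\le2\Lambda\Gamma .$$

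Consequently,

$$n_e\sqrt{\mathcal E(n_e,M_e)}\le C\Big(\sqrt{\xi\Lambda H\Gamma}+\sqrt\xi\,\Lambda^{3/4}H^{3/4}\Gamma^{1/4}\rho^{1/2}+\Lambda^2H\rho/\sqrt m\Big)\le C\Lambda^2\Psi .$$

Finally, $2n_1\le2+4\Lambda^2H/N$, and $H/N\le H\rho/\sqrt m$ because $\rho\ge N^{-1/2}$. Hence $R_H\le C\sqrt K\Lambda^3\Psi$.

Lemma 3 and the timetable in Section 4 give the limits on calls and evaluations. The algorithm handles only observed contexts, so $B=KH$. $\square$
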